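# A Sharp Residual Bound for Fixed Points of an Augmented Lagrangian Method for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang's augmented Lagrangian method for symmetric nonnegative matrix factorization (SymNMF) splits the factor into a free copy and a nonnegative copy. Its known guarantee is stationarity. We determine how far this guarantee can be improved at feasible points that minimize the augmented Lagrangian within a distance $\delta\le1$. Let the data have spectral norm one and lie within $\varepsilon\le1$ of a matrix that has a nonnegative symmetric factorization with $r$ columns. For a penalty $\rho\le1$, we prove that the spectral residual at such a point is at most a constant, depending only on $r$, times
$$\min\{1,\ (\varepsilon+\sqrt\rho)^{1/2}(1+\sqrt\rho/\delta)\}.$$
For every $r\ge7$ and every $\delta$ below a threshold depending only on $r$, we construct examples that attain this order in all three parameters. On exactly factorizable data, the worst residual then has order $\min\{1,\rho^{1/4}+\rho^{3/4}/\delta\}$.

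**Keywords:** Symmetric nonnegative matrix factorization; Augmented Lagrangian method; Spurious local minimizer; Lower bound

## 1 Introduction

Symmetric nonnegative matrix factorization is a standard model for clustering from pairwise similarities [7]. For a symmetric matrix $A\in\mathbb R^{n\times n}$, it reads
$$\min_{Z\in\mathbb R^{n\times r},\,Z\ge0}\ \tfrac12\|A-ZZ^\top\|_F^2. \tag{1}$$
Zhang [13] showed that (1) can have spurious local minimizers even when $A$ has rank two and is exactly factorizable.

Many methods replace $ZZ^\top$ by $XY^\top$, and they fall into two groups. The first keeps both factors nonnegative and penalizes $\|X-Y\|_F^2$. Its theory gives conditions under which critical points satisfy $X=Y$ [4, 8, 12, 14]. The second leaves $X$ free, requires $Y\ge0$, and uses the augmented Lagrangian (AL)
$$\mathcal L_\rho(X,Y;\Lambda)=\tfrac12\|A-XY^\top\|_F^2+\langle\Lambda,X-Y\rangle+\tfrac\rho2\|X-Y\|_F^2. \tag{2}$$
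Lu, Hong and Wang [10] proved that a splitting method based on (2) approaches the stationary points of (1) when $\rho$ is large. They also showed that a stationary point is globally optimal if $ZZ^\top-A\succeq0$. Liang [9], following Lu and Zhang [11], proposed an approximate augmented Lagrangian method (AALM) that may start from any $\rho>0$, and proved that limit points of bounded runs are stationary.

In this paper, we ask how large the residual can be when AALM settles at a given penalty and its subproblems are solved to local optimality. We call $Z\in\mathbb R_+^{n\times r}$ a **$(\rho,\delta)$-fixed point** if there is a multiplier $\Lambda$ such that
$$\mathcal L_\rho(X,Y;\Lambda)\ge\mathcal L_\rho(Z,Z;\Lambda)\quad\text{whenever } Y\ge0,\ \|X-Z\|_F\le\delta,\ \|Y-Z\|_F\le\delta. \tag{3}$$
This property is preserved when $\rho$ increases or $\delta$ decreases. By classical theory [2], a point satisfying the second-order sufficient conditions, however poor its objective value, has this property for large $\rho$ and small $\delta$.

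Let $\mathcal E_r(\rho,\delta,\varepsilon)$ be the supremum of $\|A-ZZ^\top\|_2$ over all $(\rho,\delta)$-fixed points $Z$ of all symmetric matrices $A\ge0$, of any order, that satisfy
$$\|A\|_2=1,\qquad \|A-W_*W_*^\top\|_2\le\varepsilon\ \text{ for some }W_*\in\mathbb R_+^{n\times r}. \tag{4}$$
Our main result, proved in Theorems 3 and 8, is the following. For each $r\ge7$ there is $\delta_r>0$ such that, for $0<\rho\le1$, $0\le\varepsilon\le1$ and $0<\delta\le\delta_r$,
$$\mathcal E_r(\rho,\delta,\varepsilon)\ \asymp\ \Psi(\rho,\delta,\varepsilon)\triangleq\min\Big\{1,\ (\varepsilon+\sqrt\rho)^{1/2}\Big(1+\frac{\sqrt\rho}{\delta}\Big)\Big\}. \tag{5}$$
The constants depend only on $r$. The upper bound holds for every $r\ge1$ and $\delta\le1$. For $r\ge7$, the lower bound sets three limits on any improvement of the stationarity guarantee:

- On exact data and with a fixed radius $\delta\le\delta_r$, the residual can be of order $\rho^{1/4}$.
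- On exact data, a residual of constant order can survive an arbitrarily small penalty. The largest radius at which it can do so has order $\rho^{3/4}$.
- Noise of size $\varepsilon$ can leave a residual of order $\sqrt\varepsilon$ at every penalty.

We are not aware of earlier bounds of this kind, in either direction, for (2). Several ideas have precedents. Gillis and Kumar [3] showed that freeing one factor makes nonsymmetric factorization of irreducible nonnegative data solvable by the SVD. Optimality conditions that become stronger as a quadratic weight decreases appear in Beck and Eldar [1]. Descent along a null vector of the factor is standard in low-rank optimization [5]. Our construction uses rigidity of a nonnegative factorization modulo diagonal scaling, in the spirit of Krone and Kubjas [6].

Our notation is as follows: 1) $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the spectral norm; 2) $\sigma_{r+1}(A)$ is the $(r+1)$-st singular value, taken to be zero if $n\le r$; 3) $e_j$, $\mathbf 1$ and $J$ are a coordinate vector, the all-ones vector and the all-ones matrix; 4) $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $r$, and $x\asymp y$ means $x\lesssim y\lesssim x$; 5) in Sections 3 and 4, "small" means below a positive threshold depending only on $r$.

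Section 2 relates (3) to AALM and proves the upper bound. Section 3 constructs a nearly singular fixed point. Section 4 derives the matching examples from it, and Section 5 concludes.

## 2 Fixed Points of the Augmented Lagrangian Method

### 2.1 Algorithm

AALM [9] takes parameters $\tau\in[0,1)$, $\mu>1$, $\nu>0$, a starting tuple $(X^0,Y^0,\Lambda^0,\rho_0)$, and a sufficiently large level $\Upsilon\ge\mathcal L_{\rho_0}(X^0,Y^0;\Lambda^0)$. Iteration $k$ has three steps.

1. Find $(X^k,Y^k)$ with $Y^k\ge0$ and $\mathcal L_{\rho_{k-1}}(X^k,Y^k;\Lambda^{k-1})\le\Upsilon$ that is stationary for the AL subproblem up to a tolerance tending to zero.
2. Set $\Lambda^k=\Lambda^{k-1}+\rho_{k-1}(X^k-Y^k)$.
3. Keep $\rho_k=\rho_{k-1}$ if $\|X^k-Y^k\|_\infty\le\tau\|X^{k-1}-Y^{k-1}\|_\infty$. Otherwise set $\rho_k=\max\{\mu\rho_{k-1},\|\Lambda^k\|_\infty^{1+\nu}\}$.

We say that a run has *radius* $\delta$ if each $(X^k,Y^k)$ minimizes its subproblem over $\{\|X-X^k\|\le\delta,\ \|Y-Y^k\|\le\delta,\ Y\ge0\}$, up to an additive error tending to zero.

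**Proposition 1** *If a run has radius $\delta$ and $\rho_k\le\rho$ for all $k$, then it is bounded, and each limit point is $(Z,Z)$ for a $(\rho,\delta)$-fixed point $Z$. Conversely, every $(\rho,\delta)$-fixed point is the limit of such a run.*

**Proof.** The penalty increases only finitely often. Hence $X^k-Y^k$ eventually decays geometrically, and $\Lambda^k$ converges. Step 1 then bounds $X^k(Y^k)^\top$, and the identity
$$\|X\|^2+\|Y\|^2=\|X-Y\|^2+2\operatorname{tr}(XY^\top)$$
bounds the iterates. Passing to the limit along a convergent subsequence gives (3), with the final penalty, at distances less than $\delta$. Continuity and monotonicity in the penalty give (3) as stated.

For the converse, the constant sequence $(Z,Z,\Lambda,\rho)$ satisfies all three steps. ■

### 2.2 Residual Bound

Let $A$ be symmetric with $\|A\|_2=1$, and let $Z$ be a $(\rho,\delta)$-fixed point. Put
$$R=ZZ^\top-A,\qquad H=RZ,\qquad K=(Z^\top Z+\rho I)^{-1},$$
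and let $z_j,h_j$ be the columns of $Z,H$. The first-order conditions for (3) are $\Lambda=-H$, $H\ge0$ and $H_{ij}Z_{ij}=0$. In particular,
$$0=z_j^\top h_j=\|Z^\top z_j\|^2-z_j^\top Az_j\ge\|z_j\|^4-\|z_j\|^2,$$
so $\|z_j\|\le1$ and $\|R\|_2\le r+1$. With $X=Z+U$ and $Y=Z+V$, the inequality in (3) becomes
$$2\langle H,V\rangle+\langle R,UV^\top\rangle+\tfrac12\|UZ^\top+ZV^\top+UV^\top\|^2+\tfrac\rho2\|U-V\|^2\ge0. \tag{6}$$

We first bound the multiplier by rescaling the columns of the two factors in opposite directions.

**Lemma 2** *We have $\|HK^{1/2}\|\le4\sqrt{r\rho}$, and $K_{jj}\|h_j\|^2\le4\rho$ for every $j$.*

**Proof.** Let $D$ be diagonal and $M\in\mathbb R^{n\times r}$. The pair $V=tZD$, $U=t(M-ZD)$ is admissible in (6) as $t\to0$. Dividing by $t^2/2$ and using $H_{ij}Z_{ij}=0$, we obtain
$$2\langle HD,M\rangle+\|MZ^\top\|^2+\rho\|M-2ZD\|^2\ge0.$$
The choice $M=-(H-2\rho Z)DK$ gives
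$$\|(H-2\rho Z)DK^{1/2}\|^2\le4\rho\|ZD\|^2.$$
For the first claim, take $D=I$ and use $\|Z\|\le\sqrt r$ and $K\preceq I/\rho$. For the second, take $D=e_je_j^\top$ and use $h_j\perp z_j$. ■

**Theorem 3** *Let $A$ be symmetric with $\|A\|_2=1$ and $\sigma_{r+1}(A)\le\varepsilon\le1$, and let $0<\rho,\delta\le1$. Every $(\rho,\delta)$-fixed point $Z\in\mathbb R_+^{n\times r}$ satisfies*
$$\|A-ZZ^\top\|_2\le\min\Big\{r+1,\ 8\sqrt r\,\big(\varepsilon+9\sqrt{r\rho}\big)^{1/2}\Big(1+\frac{\sqrt{r\rho}}\delta\Big)\Big\}. \tag{7}$$
*In particular, $\mathcal E_r\lesssim\Psi$ for these parameters.*

**Proof.** The bound $r+1$ was shown above. Assume $R\ne0$, and put $s=\varepsilon+9\sqrt{r\rho}$ and $\sigma=\lambda_{\min}(Z^\top Z)$.

*Case 1: $\sigma>\varepsilon+8\sqrt{r\rho}$.* Then $\sigma\ge\rho$, so $K\succeq\frac12(Z^\top Z)^{-1}$. Let $P$ be the orthogonal projector onto the range of $Z$. Lemma 2 gives
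$$\|RP\|=\|H(Z^\top Z)^{-1/2}\|\le4\sqrt{2r\rho}.$$
Write $R=R_\perp+F$, where $R_\perp=(I-P)R(I-P)$. The two summands of $F=RP+PR(I-P)$ are orthogonal, so $\|F\|\le8\sqrt{r\rho}$.

The two terms of $A+F=ZZ^\top-R_\perp$ act on orthogonal subspaces. Hence
$$\min\{\sigma,\|R_\perp\|_2\}\le\sigma_{r+1}(A+F)\le\varepsilon+8\sqrt{r\rho}<\sigma.$$
It follows that $\|R\|_2\le\varepsilon+16\sqrt{r\rho}\le2s\le8\sqrt{rs}$, where we used $s\le10r$.

*Case 2: $\sigma\le\varepsilon+8\sqrt{r\rho}$.* Let $\kappa=K_{jj}$ be the largest diagonal entry of $K$. Then
$$r\kappa\ge\|K\|_2=\frac1{\sigma+\rho}\ge\frac1s,\qquad \kappa\ge\frac1{\|z_j\|^2+\rho}\ge\frac12.$$
The vector $b=Ke_j/\sqrt\kappa$ satisfies
$$b_j=\sqrt\kappa,\qquad \|b\|^2\le r\kappa,\qquad \|Zb\|^2+\rho\|b\|^2=1.$$
Split a unit eigenvector of $R$, for an eigenvalue of largest modulus, into its positive and negative parts. Normalizing one of the parts gives a unit vector $v\ge0$ with $\|Rv\|\ge\|R\|_2/\sqrt2$. Set
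$$u=-\frac{Rv}{\|Rv\|},\qquad t=\frac\delta{\sqrt{2r\kappa}},\qquad U=t\,ub^\top,\qquad V=t\,ve_j^\top.$$
This pair is admissible in (6). Since $t\sqrt\kappa\le1$, the last two terms of (6) sum to at most
$$\tfrac{t^2}2\big[(\|Zb\|+2)^2+(\sqrt\rho\|b\|+1)^2\big]\le\tfrac{t^2}2(1+\sqrt5)^2<\tfrac{11}2t^2.$$
Lemma 2 bounds the first term, so
$$0\le4t\sqrt{\rho/\kappa}-t^2\sqrt{\kappa/2}\,\|R\|_2+\tfrac{11}2t^2.$$
Therefore $\|R\|_2\le8\kappa^{-1/2}(1+\sqrt{r\rho}/\delta)$, and $\kappa^{-1}\le rs$ gives (7).

Finally, (4) implies $\sigma_{r+1}(A)\le\varepsilon$, which gives the bound on $\mathcal E_r$. ■

**Remark 4** (i) Theorem 3 is also a lower bound on the penalty. Suppose that $\|A\|_2=1$ and $\operatorname{rank}A\le r$. If a run of radius $\delta\le1$ has a limit point with residual $\eta\le1$, then
$$\sup_k\rho_k\gtrsim\min\{\eta^4,(\eta\delta)^{4/3}\}.$$

(ii) Leaving $X$ free is essential, as a variant of the example in [13] shows. For $r\ge2$, let $A=\operatorname{diag}(1,\frac1{4r})$ and $\Lambda=0$, and let $Z$ have rows $\mathbf 1^\top/\sqrt r$ and $0$. Suppose that $X,Y\ge0$ lie within $1/(2\sqrt r)$ of $Z$ and have second rows $x^\top,y^\top$. Their first rows have entries at least $1/(2\sqrt r)$. Hence the AL changes by at least
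$$\tfrac1{8r}(\|x\|^2+\|y\|^2)-\tfrac1{4r}x^\top y\ge0.$$
With both factors constrained, a fixed residual therefore persists at a fixed radius for every $\rho>0$.

(iii) We do not claim that the penalty stays small in a given run, or that the first-order inner solver of [9] achieves a prescribed radius.

## 3 A Nearly Singular Fixed Point

In this section, we construct a factor $Z$ whose smallest singular value has order $\theta$. It uses all $r$ columns to approximate a matrix of rank $r-1$, and the nonnegativity constraints hold it in place.

### 3.1 The Factor and the Multiplier

Fix $r\ge7$, and put $m=r-4$ and $\gamma=m(m-1)$. Let $\mathcal B\subset\mathbb R^m$ consist of the $\gamma$ distinct permutations of $(0,7,8,\dots,8)$. For $b\in\mathcal B$, let $g(b)$ be the coordinate vector marking its zero entry. In $\mathbb R^4$, let
$$\mathcal A_0=\{0,\ e_1+e_3,\ e_1+e_4,\ e_2+e_3,\ e_2+e_4\},\qquad \mathcal A_1=\{0,e_1,e_2,e_3,e_4\}.$$
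Set $h(a)=\mathbf 1-a$ for $a\in\mathcal A_0$, and let $h(e_j)$ be the $j$-th row of
$$\Sigma=\begin{pmatrix}0&3&1&1\\3&0&1&1\\1&1&0&3\\1&1&3&0\end{pmatrix}.$$

We define two $10\gamma\times r$ matrices $\bar Z$ and $\bar H$. Their upper halves are indexed by $\mathcal A_0\times\mathcal B$ and their lower halves by $\mathcal A_1\times\mathcal B$. The rows with index $(a,b)$ are
$$\bar Z:\ (a,\ b),\qquad\qquad \bar H:\ \gamma\,\big(h(a),\ 3(8m-9)\,g(b)\big).$$
Subscripts $0$ and $1$ on a matrix with $10\gamma$ rows denote its upper and lower halves. Finally, let
$$c=\tfrac12(1,1,-1,-1,0,\dots,0)^\top\in\mathbb R^r.$$

**Lemma 5** *These matrices have the following properties.*

i) *$\ker\bar Z_0=\mathbb Rc$ and $\bar Z_1^\top\bar Z_1c=\gamma c$. In particular, $\bar Z$ has rank $r$.*

ii) *$\bar H$ is positive at the zeros of $\bar Z$ and vanishes elsewhere. Moreover, $\bar Hc=\gamma\bar Zc$, and $\bar Z^\top\bar H$ is symmetric.*

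iii) *There is $\Omega\in\mathbb R^{r\times(r-1)}$, whose columns form an orthonormal basis of $c^\perp$, such that all entries of $\bar Z\Omega$ are positive.*

iv) *If $\max\{y_1,y_2\}\ge0$ and $\max\{y_3,y_4\}\ge0$, then $\|y\|\lesssim\|\bar Z_0y\|$.*

v) *If $U_0\bar Z^\top+\bar Z_0V^\top=0$ and $V$ vanishes at the zeros of $\bar Z$, then $V=\bar ZD$ and $U_0=-\bar Z_0D$ for a diagonal matrix $D$.*

**Proof.** i) The vectors $b\in\mathcal B$ with $b_l=0$ span the corresponding coordinate hyperplane, because $8J-I$ is nonsingular. The set $\mathcal A_0$ contains $0$ and spans $(1,1,-1,-1)^\perp$. Thus the rows of $\bar Z_0$ span $c^\perp$. Also,
$$\bar Z_1^\top\bar Z_1c=\sum_{b\in\mathcal B}\sum_{j\le4}c_j\,(e_j,b)=\gamma c.$$

ii) The first two assertions follow row by row from the definitions. For the third, we use
$$\sum_a a=3\cdot\mathbf 1,\quad \sum_a h(a)=9\cdot\mathbf 1,\quad \sum_b b=(m-1)(8m-9)\mathbf 1,\quad \sum_b g(b)=(m-1)\mathbf 1,$$
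where $a$ runs through both lists. Every entry in the two off-diagonal blocks of $\bar Z^\top\bar H$ therefore equals $9\gamma(m-1)(8m-9)$. The diagonal blocks are multiples of the symmetric matrices $2J-\sum_{a\in\mathcal A_0}aa^\top+\Sigma$ and $J-I$.

iii) Given $(a,b)\in\mathbb R^4\times\mathbb R^m$, put $x=(\frac2mJ-I)b$. Let $y\in\mathbb R^3$ list the inner products of $a$ with an orthonormal basis of $(1,1,-1,-1)^\perp$. Define $\Omega^\top(a,b)$ to have the coordinates
$$(x_i+y_i)/\sqrt2\ \text{ and }\ (x_i-y_i)/\sqrt2\quad(i\le3),\qquad x_i\quad(3<i\le m).$$
Since $\frac2mJ-I$ is orthogonal, this map is an isometry on $c^\perp$, and it annihilates $c$. For a row of $\bar Z$, we have $x_i\ge8-18/m\ge2$ and $|y_i|\le\sqrt2$. Hence all coordinates are positive.

iv) These vectors form a closed cone that meets $\ker\bar Z_0$ only at zero. The claim follows by compactness.

v) Multiply the equation on the left by the pseudoinverse of $\bar Z_0$. This gives a matrix $M$ such that $v\in Mz+\mathbb Rc$ for every row $z$ of $\bar Z$ and the corresponding row $v$ of $V$.

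For $l>4$, the number $v_l=(Mz)_l$ vanishes on all rows with $z_l=0$. These rows span $e_l^\perp$, so $v_l=D_{ll}z_l$ for a constant $D_{ll}$.

Now consider the first four coordinates modulo $c$. The rows $(0,b)$ show that $M(0,b)\equiv0$ for $b\in\mathcal B$. The rows $(e_j,b)$ then show that $Me_j\equiv D_{jj}e_j$ for some constant $D_{jj}$.

Hence $v-Dz\in\mathbb Rc$ for every row. Each $z$ has a zero among its first four coordinates, and $v-Dz$ vanishes there. Thus $v=Dz$. Finally, $(U_0+\bar Z_0D)\bar Z^\top=0$ gives $U_0=-\bar Z_0D$. ■

### 3.2 The Data

For $0<\theta\le1$, define
$$S=\operatorname{diag}(I_{5\gamma},\theta I_{5\gamma}),\qquad Z=S\bar Z,\qquad H_\theta=\theta^4S^{-1}\bar H.$$

**Lemma 6** *For small $\theta$, there is $W\in\mathbb R^{10\gamma\times(r-1)}$ such that every entry of $S^{-1}W$ is $\gtrsim1$, and $R_\theta=ZZ^\top-WW^\top$ satisfies*
$$R_\theta Z=H_\theta,\qquad \|SR_\theta S\|\lesssim\theta^4,\qquad \|R_\theta\|\lesssim\theta^2.$$

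**Proof.** The vector $\bar Zc$ is supported on the lower half. By Lemma 5,
$$Z^\top Zc=\gamma\theta^2c,\qquad H_\theta c=\gamma\theta^2Zc, \tag{8}$$
and $Z^\top H_\theta=\theta^4\bar Z^\top\bar H$ is symmetric.

Put $\Gamma=\Omega^\top Z^\top Z\Omega$, so that $Z^\top Z\Omega=\Omega\Gamma$. Since $\Gamma\succeq\Omega^\top\bar Z_0^\top\bar Z_0\Omega\succ0$, we have $\|\Gamma^{-1}\|\lesssim1$. Define
$$F=Z\Omega-H_\theta\Omega\Gamma^{-1},\qquad Q=I-\Gamma^{-1}\Omega^\top H_\theta^\top Z\Omega\Gamma^{-1},\qquad W=FQ^{-1/2}.$$
The matrix $Q$ is symmetric with $\|Q-I\|\lesssim\theta^4$, so $W$ is well defined.

We have $F^\top Z\Omega=Q\Gamma$. From (8) and the symmetry of $Z^\top H_\theta$, we also have $F^\top Zc=0$. Hence
$$WW^\top Z\Omega=Z\Omega\Gamma-H_\theta\Omega,\qquad WW^\top Zc=0.$$
It follows that $R_\theta Z\Omega=H_\theta\Omega$ and $R_\theta Zc=H_\theta c$. Thus $R_\theta Z=H_\theta$.

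The definitions give $\|S(W-Z\Omega)\|\lesssim\theta^4$. Therefore $\|S^{-1}W-\bar Z\Omega\|\lesssim\theta^2$, and Lemma 5 iii) gives the lower bound on the entries. Finally,
$$SR_\theta S=(SZc)(SZc)^\top+(SZ\Omega)(SZ\Omega)^\top-(SW)(SW)^\top$$
and $\|SZc\|\lesssim\theta^2$. This proves $\|SR_\theta S\|\lesssim\theta^4$, and hence $\|R_\theta\|\lesssim\theta^2$. ■

For $0<\lambda\le1$, we use the data and multiplier
$$A_\lambda=ZZ^\top-\lambda R_\theta=(1-\lambda)ZZ^\top+\lambda WW^\top,\qquad \Lambda=-\lambda H_\theta.$$

### 3.3 Growth of the Augmented Lagrangian

Let $\delta$ be small, and let $Y\ge0$, $\|X-Z\|\le\delta$ and $\|Y-Z\|\le\delta$. Write
$$E=XY^\top-ZZ^\top,\qquad \alpha=\|E\|,\qquad d=\|X-Y\|.$$
For the data $A_\lambda$, the difference $\mathcal L_\rho(X,Y;\Lambda)-\mathcal L_\rho(Z,Z;\Lambda)$ equals
$$\Delta=\lambda\big(\langle R_\theta,E\rangle-\langle H_\theta,X-Y\rangle\big)+\tfrac12\alpha^2+\tfrac\rho2d^2. \tag{9}$$

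We first factor out the diagonal scaling. Let $T$ be diagonal with $T_{jj}=\langle Y_0e_j,\bar Z_0e_j\rangle/\|\bar Z_0e_j\|^2$. Then $\|T-I\|\lesssim\delta$, so $T$ has a positive diagonal. From now on, $U$ and $V$ are defined by
$$XT=S(\bar Z+U),\qquad YT^{-1}=S(\bar Z+V).$$
We have $\|SU\|+\|SV\|\lesssim\delta$, $\operatorname{diag}(\bar Z_0^\top V_0)=0$, and
$$S^{-1}ES^{-1}=U\bar Z^\top+\bar ZV^\top+UV^\top. \tag{10}$$
Put $\phi=\langle\bar H,V\rangle$. The entries of $V$ at the zeros of $\bar Z$ are nonnegative. By Lemma 5 ii), $\phi\ge0$ and the sum of these entries is $\lesssim\phi$.

**Proposition 7** *If $\theta$, $\delta$ and $\lambda\theta^2/\sqrt\rho$ are small, then*
$$\Delta\ge\tfrac14\alpha^2+\tfrac12\lambda\theta^4\phi. \tag{11}$$
*Moreover,*
$$\theta\|V\|\lesssim\alpha+\theta\phi,\qquad\qquad \theta\|x\|\lesssim\|Yx\|+\alpha\quad\text{for all }x\in\mathbb R^r\text{ with }\|x\|\le1. \tag{12}$$

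Note that the threshold on $\delta$ does not depend on $\theta$.

**Proof.** *Step 1: bounds on $U_0$ and $V$.* Consider the linear map that sends $(U_0,V)$ to the triple consisting of $U_0\bar Z^\top+\bar Z_0V^\top$, the entries of $V$ at the zeros of $\bar Z$, and $\operatorname{diag}(\bar Z_0^\top V_0)$. It depends only on $r$, and it is injective by Lemma 5 v). The upper half of (10) has norm at most $\alpha/\theta$, and $\|U_0\|\lesssim\delta$. Hence
$$\|U_0\|+\|V\|\lesssim\alpha/\theta+\delta\|V\|+\phi.$$

Every row of $\bar Z_1$ has a zero in position $1$ or $2$ and a zero in position $3$ or $4$. Thus Lemma 5 iv) applies to every row of $V_1$. The upper right block of (10) gives
$$\|V_1\|\lesssim\|\bar Z_0V_1^\top\|\lesssim\alpha/\theta+\delta+\delta\|V_1\|.$$
We absorb the terms $\delta\|V\|$ and $\delta\|V_1\|$ into the left sides, and recall that $\|U_0\|+\|V_0\|\lesssim\delta$. With $\omega=\min\{\phi,\delta\}$, the two estimates give
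$$\|U_0\|+\|V\|\lesssim\alpha/\theta+\omega. \tag{13}$$
This proves the first part of (12). The second part follows from
$$\|x\|\lesssim\|\bar ZTx\|\le\|S^{-1}Yx\|+\|VTx\|\lesssim\|Yx\|/\theta+(\alpha/\theta+\delta)\|x\|.$$

*Step 2: bounds on $U$ and $T$.* By (10) and (13),
$$\|U\|\lesssim\|U\bar Z^\top\|\lesssim\alpha/\theta^2+\|V\|+\|U\|(\alpha/\theta+\delta).$$
On the right, we use $\|U\|\lesssim1/\theta$ in the term containing $\alpha$ and absorb the term containing $\delta$. This bounds $U$. To bound $T$, we use
$$X_0-Y_0=\bar Z_0(T^{-1}-T)+U_0T^{-1}-V_0T,$$
together with $|t-1|\le|t-t^{-1}|$ for $t>0$. The resulting bounds are
$$\|U\|\lesssim\alpha/\theta^2+\omega,\qquad \|T-I\|\lesssim d+\alpha/\theta+\omega. \tag{14}$$

*Step 3: the growth estimate.* The symmetric matrix $\bar R=\theta^{-4}SR_\theta S$ satisfies $\bar R\bar Z=\bar H$ and $\|\bar R\|\lesssim1$. Also, $\langle\bar H,\bar ZD\rangle=0$ for every diagonal $D$. By (10), the expression in parentheses in (9) equals
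$$\theta^4\big[\phi+\langle\bar H,VT\rangle+\langle\bar H,U(I-T^{-1})\rangle+\langle\bar R,UV^\top\rangle\big].$$
The second term is nonnegative. By (13) and (14), the last two terms, multiplied by $\theta^4$, have absolute value
$$\lesssim(\alpha+\theta^2\omega)(\theta\alpha+\theta^2d+\theta^2\omega)\lesssim(\theta+\sqrt\delta)\alpha^2+\theta^2\alpha d+\sqrt\delta\,\theta^4\phi.$$
Here we used $d\le2\delta$, $\omega\le\phi$ and $\omega\le\sqrt{\delta\phi}$. For small $\theta$ and $\delta$, it follows that
$$\Delta\ge\tfrac12\lambda\theta^4\phi+\tfrac38\alpha^2-C\lambda\theta^2\alpha d+\tfrac\rho2d^2,$$
where $C$ depends only on $r$. Since $\frac18\alpha^2+\frac\rho2d^2\ge\frac12\sqrt\rho\,\alpha d$, we obtain (11) whenever $C\lambda\theta^2\le\sqrt\rho/2$. ■

## 4 Worst-Case Examples

The matrix $W$ has only $r-1$ columns, so we can add one more cluster to the data. We choose it so that $Z$ misses it and remains a fixed point.

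**Theorem 8** *For each $r\ge7$, there are $\delta_r\in(0,1]$ and $\chi_r>0$ with the following property. Let $0<\rho\le1$, $0\le\varepsilon\le1$ and $0<\delta\le\delta_r$. Then there is a nonnegative positive semidefinite matrix $A$, of order at most $10(r-4)(r-5)+1$, that satisfies (4) and has a $(\rho,\delta)$-fixed point $\widehat Z$ with $r$ columns and*
$$\|A-\widehat Z\widehat Z^\top\|_2\ge\chi_r\,\Psi(\rho,\delta,\varepsilon).$$

**Proof.** We normalize $A$ at the end. For a small constant $\beta\in(0,1)$, choose
$$\theta^2=\beta\max\{\varepsilon,\sqrt\rho\},\qquad \lambda=\frac{\sqrt\rho}{\max\{\varepsilon,\sqrt\rho\}}.$$
Then $\lambda\theta^2=\beta\sqrt\rho$, so Proposition 7 applies for small $\delta$. Either $\lambda=1$ or $\theta^2=\beta\varepsilon$. In both cases Lemma 6 gives
$$\|A_\lambda-WW^\top\|_2=(1-\lambda)\|R_\theta\|_2\le\varepsilon. \tag{15}$$
Fix $\beta$, and let $\chi>0$ be a second small constant.

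*Case 1: $\delta\ge\lambda\theta^2$.* Here $\Psi\lesssim\theta$. Put $\eta=\chi\theta$ and
$$A=\begin{pmatrix}A_\lambda&0\\0&\eta\end{pmatrix},\qquad \widehat Z=\begin{pmatrix}Z\\0\end{pmatrix},\qquad W_*=\begin{pmatrix}W&0\\0&\sqrt\eta\end{pmatrix}.$$
The matrix $A$ is nonnegative and positive semidefinite, and $\|A-W_*W_*^\top\|_2\le\varepsilon$ by (15). The residual of $\widehat Z$ is at least $\eta\gtrsim\Psi$.

Append a zero row to $\Lambda$. A competitor in (3) consists of matrices $X,Y$ as in Section 3.3 and last rows $x^\top,y^\top$, with $y\ge0$ and $\|x\|\le\delta$. By (11), the AL changes by at least
$$\tfrac14\alpha^2+\tfrac12\|Xy\|^2+\tfrac12\|Yx\|^2-\eta\,x^\top y. \tag{16}$$
Lemma 5 iv) gives $\|y\|\lesssim\|\bar Z_0y\|\le\|Xy\|+\delta\|y\|$, so $\|y\|\lesssim\|Xy\|$. Together with (12), this yields
$$\eta|x^\top y|\lesssim\chi(\|Yx\|+\alpha)\|Xy\|.$$
Thus (16) is nonnegative for small $\chi$, and $\widehat Z$ is a $(\rho,\delta)$-fixed point.

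*Case 2: $\delta<\lambda\theta^2$.* Here $\delta\le\theta$ and $\Psi\lesssim\min\{1,\lambda\theta^3/\delta\}$. Fix $b\in\mathcal B$. Let $p$ and $q$ be the positions of the row $(0,b)$ in the upper and lower halves of $\bar Z$, respectively. Put
$$w=e_q-\theta e_p,\qquad \eta=\chi\min\{1,\lambda\theta^3/\delta\},\qquad A=A_\lambda+\eta ww^\top,\qquad \widehat Z=Z.$$
Then $A\succeq\eta ww^\top\succeq0$ and $Z^\top w=0$. Hence the residual is at least $\eta\|w\|^2\gtrsim\Psi$.

We next check the conditions on the data. The only negative entries of $\eta ww^\top$ are in positions $(p,q)$ and $(q,p)$, and they equal $-\eta\theta$. Lemma 6 and the definition of $Z$ give $(A_\lambda)_{pq}\gtrsim\theta$. Thus $A\ge0$ for small $\chi$.

Let $u$ be the first column of $W$, so that $u_p\gtrsim1$ and $u_q\gtrsim\theta$. Put $t=\sqrt\eta\,\theta/u_p$ and
$$u^+=\frac{tu+\sqrt\eta\,w}{\sqrt{1+t^2}},\qquad u^-=\frac{u-t\sqrt\eta\,w}{\sqrt{1+t^2}}.$$
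Both vectors are nonnegative, because $u_p^+=0$ and $u_q-\eta\theta/u_p\ge0$ for small $\chi$. Their outer products sum to $uu^\top+\eta ww^\top$. Replacing the column $u$ of $W$ by $u^+$ and $u^-$ gives a matrix $W_*\ge0$ with $r$ columns and $W_*W_*^\top=WW^\top+\eta ww^\top$. By (15), $\|A-W_*W_*^\top\|_2\le\varepsilon$.

It remains to verify (3), with the same multiplier $\Lambda$. For a competitor $(X,Y)$, put $x=X^\top w$ and $y=Y^\top w$. The AL changes by
$$\Delta-\eta\,w^\top Ew=\Delta-\eta\,x^\top y.$$
Let a prime denote the first four coordinates of a vector, and a double prime the remaining ones.

We have $y=\theta\,TV^\top(e_q-e_p)$. Rows $p$ and $q$ of $\bar Z$ vanish in the first four columns. The definition of $\phi$ and (12) therefore give
$$\|y'\|\lesssim\theta\phi,\qquad \|y\|\lesssim\alpha+\theta\phi.$$
Next, $\|x\|=\|(X-Z)^\top w\|\le2\delta$ and $\|Yx\|=\|E^\top w\|\le2\alpha$. Hence (12) gives $\|x\|\lesssim\alpha/\theta$. Since $\ker\bar Z_0=\mathbb Rc$ and $c''=0$, we obtain
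$$\|x''\|\lesssim\|\bar Z_0x\|\le\|Yx\|+\delta\|x\|\lesssim\alpha,$$
where we used $\delta\le\theta$. Consequently,
$$|x^\top y|\le\|x'\|\|y'\|+\|x''\|\|y\|\lesssim\delta\theta\phi+\min\{\alpha,\delta\}(\alpha+\theta\phi)\lesssim\alpha^2+\delta\theta\phi.$$
By the choice of $\eta$, this implies $\eta|x^\top y|\lesssim\chi(\alpha^2+\lambda\theta^4\phi)$. For small $\chi$, (11) now shows that $Z$ is a $(\rho,\delta)$-fixed point.

*Normalization.* In both cases $s=\|A\|_2$ satisfies
$$1\le\|\bar Z_0\|_2^2-\|R_\theta\|_2\le s\le C_0,$$
where $C_0$ depends only on $r$. The substitution
$$(A,X,Y,\Lambda,\rho)\mapsto(A/s,\ X/\sqrt s,\ Y/\sqrt s,\ \Lambda/s^{3/2},\ \rho/s)$$
divides the AL by $s^2$. We carry out the construction with radius $\sqrt{C_0}\,\delta$, which changes $\Psi$ by a factor of at most $\sqrt{C_0}$. Then $\widehat Z/\sqrt s$ is a $(\rho/s,\sqrt{C_0/s}\,\delta)$-fixed point for $A/s$, and hence a $(\rho,\delta)$-fixed point. The matrix $A/s$ satisfies (4), and the residual remains $\gtrsim\Psi$. ■

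Theorems 3 and 8 together prove (5). For $r=7$, the examples have order $60$ or $61$. By Proposition 1, each of their fixed points is the limit of a run of AALM with penalty $\rho$ and radius $\delta$.

## 5 Conclusion

We bounded the residual at feasible local minimizers of the augmented Lagrangian for SymNMF with one free factor, in terms of the penalty, the radius of local minimality and the noise level. For each $r\ge7$ and radii up to $\delta_r$, the bound is sharp up to constants depending on $r$. Sharpness for $2\le r\le6$, the behavior at larger radii, and the optimal dependence on $r$ remain open.
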